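# A Short Proof of the Dequantization of Supervised Quantum Machine Learning via Random Fourier Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** When can a classical model built from random Fourier features (RFF) match the true risk of a quantum model? Sahebi, Barthe, Suzuki, Holmes and Grossi gave sufficient conditions for quantum kernel regression and for two quantum versions of the support vector machine, using two different learning theorems. In this work, we derive all three results from one short, self-contained argument. It needs only one good block of sampled frequencies and the concentration of one vector average. It also removes the concentration hypothesis for regression and shows that the alignment condition for regression suffices for classification, as those authors suspected. We recover their quantitative classification bound. We show that their quantitative regression bound needs two corrections, and prove the corrected form.

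## I. Introduction

Quantum kernels (QKs) and quantum neural networks (QNNs) are the standard models of supervised quantum machine learning (QML). Such a model is *dequantized* when an efficient classical learner does equally well. With the usual data encodings its outputs are trigonometric polynomials [2], so linear models on random Fourier features [3] are natural competitors.

Refs. [4, 5] developed this idea for QNN regression. Ref. [1] extended it to QK regression, support vector machines with QKs (QSVM), and QNNs trained with the hinge loss (QNN-SVM). Its regression proof rests on the operator concentration analysis of Ref. [6], and its classification proofs rest on the uniform convergence analysis of Ref. [7]. Refs. [8, 9] give simpler analyses of random features, which cover parts of what is needed. App. A compares these works and credits the ideas used here.

In this work, we prove the three main results of Ref. [1] together, without operator concentration, uniform convergence or any imported learning theorem (Table I). There are two steps. First, the learner is free to ignore features, so it is enough that *one* block of frequencies approximates the quantum model. Markov's inequality supplies such a block. Second, the trained weights are controlled by the gradient of the training objective at a *single* point, and this gradient is an average of independent vectors.

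**Table I. Results summary.**

| Model | Result of Ref. [1] | This work |
|---|---|---|
| QK regression | Prop. III.3 | Prop. III.2, with one hypothesis fewer |
| QSVM | Prop. III.4 | Prop. III.3, also under a second alignment condition |
| QNN-SVM | Prop. III.5 | Prop. III.4 |

Apps. B and C contain the whole proof of these results. Apps. D and E treat the explicit rates stated in the appendices of Ref. [1].

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm. The norm $\|\cdot\|_\infty$ is the maximum norm of a vector or the spectral norm of a matrix. The norm $\|\cdot\|_{L^2}$ refers to the distribution of the input $x\in\mathbb R^d$.

### A. Classical Framework

*Supervised Learning.* The learner receives $m$ i.i.d. pairs $(x_i,y_i)$, and $\hat{\mathbb E}$ denotes the average over them. The true and empirical risks are $R(f)=\mathbb E\,\ell(f(x),y)$ and $\hat R(f)=\hat{\mathbb E}\,\ell(f(x),y)$. For regression, $\ell(\hat y,y)=(\hat y-y)^2$ and, as in Ref. [1], $|y|\le b$ for a constant $b>0$. For classification, $y=\pm1$ and $\ell(\hat y,y)=\max\{0,1-y\hat y\}$.

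*Random Fourier Features.* Let $p$ be a distribution on a finite set $\Omega\subset\mathbb R^d$. Draw $\omega_1,\dots,\omega_D$ i.i.d. from $p$, independently of the data, and set
$$z_\omega(x)=(\cos\omega\cdot x,\ \sin\omega\cdot x),\qquad \phi=\tfrac1{\sqrt D}(z_{\omega_1},\dots,z_{\omega_D}),\qquad f_w=w\cdot\phi .$$
Note that $\|\phi(x)\|=1$. Define
$$L(w)=R(f_w)+\lambda\|w\|^2,\qquad \hat L(w)=\hat R(f_w)+\lambda\|w\|^2 .$$
The RFF learner returns $\hat f=f_{\hat w}$, where $\hat w$ minimizes $\hat L$.

*Support Vector Machines.* The RFF-SVM of Ref. [1] (its Alg. 1) uses the variable $\beta=w/\sqrt D$, the penalty $\frac{\lambda'}2\|\beta\|^2$ and a search radius $C$. In our notation it minimizes $\hat L$, with $\lambda=\lambda'/(2D)$, subject to $\|w\|_\infty\le C/\sqrt D$. The unconstrained minimizer has $\lambda\|\hat w\|^2\le\hat L(0)=1$. Hence the RFF-SVM is exactly the RFF learner whenever $C\ge\sqrt{D/\lambda}$.

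### B. Quantum Framework

*Quantum Neural Networks.* We assume a Hamiltonian encoding, in which the data enter through gates $e^{iHx_j}$. Diagonalizing each $H$ shows that the prepared state has a finite expansion $\rho(x)=\sum_{\omega\in\Omega}\rho_\omega e^{i\omega\cdot x}$ [2]. Measuring an observable $O$ gives
$$f(x)=\operatorname{Tr}[O\rho(x)]=\sum_{\omega\in\Omega}c_\omega e^{i\omega\cdot x},\qquad c_\omega=\operatorname{Tr}[O\rho_\omega]. \tag{1}$$

*Quantum Kernels.* The fidelity kernel is
$$k_q(x,x')=\operatorname{Tr}[\rho(x)\rho(x')]=\sum_{\omega,\nu\in\Omega}F_{\omega\nu}e^{i(\omega\cdot x-\nu\cdot x')},\qquad F_{\omega\nu}=\operatorname{Tr}[\rho_\nu^\dagger\rho_\omega].$$
Its Fourier transform $F$ is a Gram matrix. Since $k_q(x,x)=1$, the diagonal $q_\omega=F_{\omega\omega}$ is a probability distribution. The reproducing kernel Hilbert space (RKHS) consists of the functions (1) with $O$ Hermitian, and $\|f\|_{k_q}$ is the least $\|O\|$ representing $f$. We always use this minimal $O$.

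**Definition II.1** (RFF dequantization [1, 5]). Let $f_q$ minimize $R$ over the quantum hypothesis class. The task is *RFF-dequantized* with $p$ if, for some $m,D\in\mathcal O(\mathrm{poly}(d,\epsilon^{-1}))$, the bound $R(\hat f)-R(f_q)\le\epsilon$ holds with high probability.

## III. RFF Dequantization of QML Models

All the sufficient conditions below serve to bound one quantity. For a real function $f=\sum_{\omega\in\Omega} c_\omega e^{i\omega\cdot x}$, let
$$S_p(f)^2=\sum_{\omega\in\Omega}\frac{|c_\omega|^2}{p_\omega},\qquad\text{with }0/0=0.$$
For regression, let $f_\Omega$ minimize $R$ over all real trigonometric polynomials with frequencies in $\Omega$, and put $\gamma=\sqrt{R(f)-R(f_\Omega)}$. Cauchy–Schwarz gives $|f|\le S_p(f)$, so $\gamma\le b+S_p(f)$.

**Theorem III.1** (True risk gap). *Suppose $S_p(f)\le S$ and $0<\lambda\le1$. Let $t$ be an integer with $1\le t\le\min\{D,\lambda m/2\}$, and put $\alpha=12tS^2$ and $\Delta=\sqrt{32t/m}$. With probability at least $1-2e^{-t}$, we have for the square loss*
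$$R(\hat f)-R(f)\le\alpha\lambda+\frac\alpha D+2\gamma\sqrt{\frac\alpha D}+\frac{b^2\Delta^2}{\lambda}\Big(1+\frac\Delta\lambda\Big), \tag{2}$$
*and for the hinge loss*
$$R(\hat f)-R(f)\le\alpha\lambda+\sqrt{\frac\alpha D}+\frac{\Delta}{2\lambda}. \tag{3}$$
*In particular, either task is RFF-dequantized whenever $S_p(f_q)\in\mathcal O(\mathrm{poly}(d))$.*

For the last statement, take $\lambda=m^{-1/4}$ and $t=\lceil\log(2/\delta)\rceil$. Both bounds are then at most $\epsilon$, with probability at least $1-\delta$, for $m$ and $D$ polynomial in $S$, $\epsilon^{-1}$ and $\log(1/\delta)$. The theorem and the next three propositions are proved in App. C.

### A. Dequantization for Regression

Let $P$ be the diagonal matrix with entries $p_\omega$.

**Proposition III.2** (QK regression). *RFF ridge regression with distribution $p$ dequantizes QK regression under the following conditions:*

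- **Alignment:** $\|P^{-1/2}F^{1/2}\|_\infty\in\mathcal O(\mathrm{poly}(d))$.
- **Bounded RKHS norm:** $\|f_q\|_{k_q}\in\mathcal O(\mathrm{poly}(d))$.

Ref. [1] also assumes $p_{\max}^{-1}\in\mathcal O(\mathrm{poly}(d))$. Dropping this is consistent with the lower bounds of Ref. [5]. For integer frequencies and uniform inputs, $\|f\|_{L^2}^2\le p_{\max}S_p(f)^2$, so concentration is automatic there unless $f$ is negligible. App. D gives the rate for $\lambda=m^{-1/2}$.

### B. Dequantization for SVM Classification

#### 1. Quantum SVM

**Proposition III.3** (QSVM). *The RFF-SVM with distribution $p$ dequantizes QSVM under the following conditions:*

- **Concentration:** $\sum_\omega\sqrt{q_\omega}\in\mathcal O(\mathrm{poly}(d))$.
- **Alignment:** $p_\omega\propto\sqrt{q_\omega}$.
- **Bounded RKHS norm:** $\|f_q\|_{k_q}\in\mathcal O(\mathrm{poly}(d))$.

*The first two conditions may be replaced by the alignment condition of Prop. III.2.*

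The last sentence confirms the suspicion recorded after Prop. III.4 of Ref. [1].

#### 2. QNN-SVM

**Proposition III.4** (QNN-SVM). *Let $c_\omega$ be the Fourier coefficients of $f_q$. The RFF-SVM with distribution $p$ dequantizes QNN-SVM under the following conditions:*

- **Alignment:** $p_\omega\propto|c_\omega|$.
- **Bounded Fourier sum:** $\sum_\omega|c_\omega|\in\mathcal O(\mathrm{poly}(d))$.

Eq. (3) gives the rate $m^{-1/4}$, which is all these propositions require. The rate $m^{-1/2}$ of Ref. [1], at its prescribed search radius and including $\lambda=0$, is proved in App. E. That refinement keeps the symmetrization and contraction used in Ref. [7], so the simplification there is smaller.

## IV. Conclusion

The three dequantization results of Ref. [1] follow from a polynomial bound on $S_p(f_q)$ by the same two steps for both losses. The quantum model enters only through one Cauchy–Schwarz inequality. As in Refs. [1, 5], the guarantees concern the numbers of samples and features. Finding a suitable $p$ and sampling from it efficiently remain separate problems.

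## Appendix A: Related Work

*RFF.* Ref. [6] compares empirical and population operators by matrix concentration. Operator methods also give faster rates under further assumptions [6, 10], which we do not pursue.

The closest elementary treatment of regression is Ref. [8]. It truncates the importance weights, applies Bernstein's inequality several times, and then bounds a generalization gap. Our block argument replaces the truncation and its concentration estimates, and one identity, Eq. (C3), replaces the generalization gap analysis. The bound of Ref. [8] also multiplies the misspecification error by a large constant. It therefore does not give Def. II.1 when $f_q$ is far from the regression function.

For convex Lipschitz losses, Ref. [9] combines importance sampling with a standard stability theorem. Its bound has rate $m^{-1/2}$ and depends on the same norm $S_p$, but holds in expectation. Since the risk gap can be negative, Markov's inequality does not directly turn it into a high-probability bound.

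*Origin of the ingredients.* The variance computation in Lemma B.1 is Maurey's [11], used for random features in Refs. [7, 9]. Gaining confidence from independent blocks is familiar from the median of means [12]. Lemma B.2 and Cor. B.3 are standard martingale estimates [13, 14]. Comparing regularized minimizers through the gradient at the population minimizer goes back at least to Refs. [15, 16]. The two inequalities of Lemma B.4 appear in Ref. [1], in its Lemma E.3 and in the proof of its Thm. G.2. The contraction step in App. E is from Ref. [17], with the proof of Ref. [18]. All of these are proved below. Our contribution is the observation that one block and one vector average suffice.

## Appendix B: Some Useful Lemmas

**Lemma B.1** (One good block). *Let $S_p(f)\le S$, let $1\le t\le D$ be an integer, and put $\alpha=12tS^2$. With probability at least $1-e^{-t}$ over the frequencies, some $v\in\mathbb R^{2D}$ satisfies*
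$$\|f_v-f\|_{L^2}^2\le\alpha/D,\qquad\|v\|^2\le\alpha .$$

*Proof.* Put $a_\omega=(\operatorname{Re}c_\omega,-\operatorname{Im}c_\omega)/p_\omega$. Then $f=\mathbb E_{\omega\sim p}[a_\omega\cdot z_\omega]$ and $\mathbb E\|a_\omega\|^2\le S^2$.

Choose $t$ disjoint blocks of $n=\lfloor D/t\rfloor\ge D/(2t)$ indices. For a given block, set $v_j=\sqrt D\,a_{\omega_j}/n$ on the block and $v_j=0$ elsewhere. Then $f_v$ is an average of $n$ independent functions with mean $f$, so
$$\mathbb E\|f_v-f\|_{L^2}^2\le\frac{S^2}n\le\frac{\alpha}{6D},\qquad\mathbb E\|v\|^2\le\frac{DS^2}n\le\frac\alpha6 .$$
By Markov's inequality, the block fails with probability at most $1/6+1/6$. The blocks are independent, so all of them fail with probability at most $3^{-t}$. ∎

**Lemma B.2** (Bounded differences). *Let $Z$ be a bounded function of independent variables $X_1,\dots,X_n$. Suppose that changing the $i$-th argument from $x$ to $x'$ always changes $Z$ by at most $h_i(x,x')$. If $X_i'$ is an independent copy of $X_i$, then for $s>0$,*
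$$\mathbb E\,e^{s(Z-\mathbb EZ)}\le\prod_i\mathbb E\cosh\big(s\,h_i(X_i,X_i')\big).$$

*Proof.* Let $Z'$ be $Z$ with $X_n$ replaced by $X_n'$, and let $\mathbb E_n$ average over these two variables. Jensen's inequality and the symmetry of $Z-Z'$ give
$$\mathbb E_ne^{s(Z-\mathbb E_nZ)}\le\mathbb E_ne^{s(Z-Z')}=\mathbb E_n\cosh\big(s(Z-Z')\big)\le\mathbb E\cosh(sh_n).$$
The function $\mathbb E_nZ$ satisfies the hypothesis in the other $n-1$ variables, so the claim follows by induction. ∎

**Corollary B.3** (Vector averages). *Let $t\ge1$, and let $\xi_1,\dots,\xi_m$ be i.i.d. vectors with $\mathbb E\|\xi\|^2\le\sigma^2$ and $\|\xi\|^2\le2m\sigma^2/t$. With probability at least $1-e^{-t}$,*
$$\|\hat{\mathbb E}\xi-\mathbb E\xi\|\le4\sigma\sqrt{t/m}.$$

*Proof.* Call the left side $Z$. Its second moment gives $\mathbb EZ\le\sigma/\sqrt m$. Apply Lemma B.2 with $h_i=\|\xi_i-\xi_i'\|/m$ and $s=\sqrt{mt/2}/\sigma$. Then $sh_i\le2$ and $\mathbb E(sh_i)^2\le t/m$. Since $\cosh u\le1+u^2$ for $|u|\le2$, we get $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^t$. By Markov's inequality, $Z\le\mathbb EZ+2t/s\le(1+2\sqrt2)\sigma\sqrt{t/m}$ with probability at least $1-e^{-t}$. ∎

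**Lemma B.4** (Fourier coefficients in the RKHS). *Every $f$ in the RKHS of $k_q$ satisfies $|c_\omega|\le\sqrt{q_\omega}\,\|f\|_{k_q}$. If $P$ is invertible, then also*
$$S_p(f)\le\|P^{-1/2}F^{1/2}\|_\infty\|f\|_{k_q}.$$

*Proof.* For any $g\in\mathbb C^\Omega$, Eq. (1) and Cauchy–Schwarz give
$$|g^\dagger c|=\Big|\operatorname{Tr}\Big[O\sum_\omega\bar g_\omega\rho_\omega\Big]\Big|\le\|f\|_{k_q}\|F^{1/2}g\|.$$
A basis vector $g$ gives the first claim. For $g=P^{-1}c$, the left side is $S_p(f)^2$, while $\|F^{1/2}g\|\le\|F^{1/2}P^{-1/2}\|_\infty S_p(f)$. A matrix and its adjoint have the same spectral norm, so the second claim follows. ∎

## Appendix C: Dequantization of QK Regression, QSVM and QNN-SVM

### 1. Proof of Thm. III.1

Fix frequencies for which Lemma B.1 provides $v$. It remains to prove each bound with probability at least $1-e^{-t}$ over the data.

Let $w^*$ minimize $L$, and put $u=\hat w-w^*$. The point $w^*$ does not depend on the data, and $L(w^*)\le L(v)\le R(f_v)+\alpha\lambda$.

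For a differentiable convex loss, $\nabla L(w^*)=0$ gives
$$G:=\tfrac12\nabla\hat L(w^*)=\tfrac12(\hat{\mathbb E}-\mathbb E)\big[\ell'(f_{w^*}(x),y)\,\phi(x)\big]. \tag{C1}$$
Also $\nabla\hat L(\hat w)=0$, so strong convexity gives $2\lambda\|u\|^2\le u\cdot(\nabla\hat L(\hat w)-\nabla\hat L(w^*))=-2u\cdot G$. Hence
$$\|u\|\le\|G\|/\lambda. \tag{C2}$$

**Square loss.** Put $r=y-f_{w^*}(x)$, $\Sigma=\mathbb E\phi\phi^T$ and $\hat\Sigma=\hat{\mathbb E}\phi\phi^T$. From $L(w^*)\le L(0)\le b^2$ we get $\mathbb Er^2\le b^2$ and $|r|\le b+\|w^*\|\le2b/\sqrt\lambda$.

Regard $\xi=(r\phi/b,\ \phi\phi^T)$ as one vector. It satisfies $\mathbb E\|\xi\|^2\le2$ and $\|\xi\|^2\le5/\lambda\le4m/t$. By Cor. B.3 and Eq. (C1), with probability at least $1-e^{-t}$,
$$\|G\|\le b\Delta,\qquad\|\hat\Sigma-\Sigma\|\le\Delta .$$
Both objectives are quadratic, and $(\hat\Sigma+\lambda I)u=-G$. Using Eq. (C2),
$$L(\hat w)-L(w^*)=u^T(\Sigma+\lambda I)u=-u\cdot G+u^T(\Sigma-\hat\Sigma)u\le\frac{b^2\Delta^2}\lambda\Big(1+\frac\Delta\lambda\Big). \tag{C3}$$
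Next, $f_\Omega$ is the orthogonal projection of $y$ onto the trigonometric polynomials with frequencies in $\Omega$. Every such polynomial $g$ therefore has $R(g)=R(f_\Omega)+\|g-f_\Omega\|_{L^2}^2$. By the triangle inequality,
$$R(f_v)-R(f)\le\big(\gamma+\sqrt{\alpha/D}\big)^2-\gamma^2 .$$
Combining these bounds with $R(\hat f)\le L(\hat w)$ and $L(w^*)\le R(f_v)+\alpha\lambda$ proves Eq. (2).

**Hinge loss.** First let $\ell$ be any nonnegative, differentiable, convex and 1-Lipschitz loss. Cor. B.3 with $\sigma=1$ gives $\|G\|\le\Delta/2$ with probability at least $1-e^{-t}$. Then
$$R(\hat f)\le R(f_{w^*})+\|u\|\le R(f_v)+\alpha\lambda+\frac\Delta{2\lambda}.$$
Since $R(f_v)\le R(f)+\sqrt{\alpha/D}$, this is Eq. (3) for such a loss.

Apply this to $\eta\log(1+e^{(1-y\hat y)/\eta})$, which exceeds the hinge loss by an amount in $[0,\eta]$. Its empirical minimizer $\hat w_\eta$ satisfies $\lambda\|\hat w_\eta-\hat w\|^2\le\hat L(\hat w_\eta)-\hat L(\hat w)\le\eta$, where $\hat L$ is the hinge objective. So Eq. (3) holds for the hinge loss, with the stated probability, up to an added term $\eta+\sqrt{\eta/\lambda}$. The events on which these relaxed bounds hold decrease, as $\eta\downarrow0$, to the event (3). ∎

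### 2. Proofs of Props. III.2–III.4

By Thm. III.1, it suffices to bound $S_p(f_q)$ polynomially. For the RFF-SVM we take $C=\sqrt{D/\lambda}$, as explained in Sec. II A.

For Prop. III.2 and the last sentence of Prop. III.3, the required bound is the second inequality of Lemma B.4.

For the remaining claims, note that $|c_\omega|\le Mp_\omega$ for all $\omega$ implies $S_p(f_q)\le M$. In Prop. III.3, the first inequality of Lemma B.4 gives this with $M=\|f_q\|_{k_q}\sum_\omega\sqrt{q_\omega}$. In Prop. III.4, it holds with $M=\sum_\omega|c_\omega|$. ∎

## Appendix D: Kernel Ridge Regression and RFF

**Corollary D.1** (Rate for QK regression). *Let $\|f_q\|_{k_q}\le S_1$, $\|P^{-1/2}F^{1/2}\|_\infty\le S_2$ and $S=S_1S_2$. Take $\lambda=m^{-1/2}$ and an integer $t\ge1$ with $D\ge\sqrt m\ge2t$. With probability at least $1-2e^{-t}$,*
$$R(\hat f)-R(f_q)\le\frac{24\,tS^2+214\,t^{3/2}b^2}{\sqrt m}+7\gamma S\sqrt{\frac tD}. \tag{D1}$$

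*Proof.* Use Lemma B.4 and substitute $\Delta/\lambda=\sqrt{32t}$ into Eq. (2). ∎

The last term vanishes when $R(f_q)=R(f_\Omega)$. This holds if $F$ is invertible or if $f_q$ is the regression function, and it is the setting of Ref. [6].

Thm. E.4 of Ref. [1] states the bound $c_1\log^2(1/\delta)/\sqrt m$ for the same $\lambda$. Its constant satisfies $32b+24S\le c_1\in\mathcal O(1+b+S)$. It requires $m$ at least of order $\log^2(1/\delta)$ and $D$ at least of order $\|T\|^{-1}\sqrt m\log(m/\delta)$. Here $\|T\|$ is the spectral norm of the integral operator with kernel $\sum_\omega p_\omega\cos\omega\cdot(x-x')$.

For $\delta\le1/e$, take $t=\lceil\log(2/\delta)\rceil\le2.7\log(1/\delta)$. The hypotheses of that theorem then imply those of Cor. D.1, and the first term of Eq. (D1) is at most $c_1^2\log^2(1/\delta)/\sqrt m$. We thus obtain that theorem with two changes: $c_1$ is squared, and the $\gamma$ term is added.

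Neither change can simply be omitted, so the printed statement is false. Both examples below use one qubit with Pauli matrices $\sigma_x,\sigma_z$, inputs uniform on $[0,2\pi)$, $\lambda=m^{-1/2}$ and $\delta=1/8$.

*Example 1: the dependence on $S$ is not linear.* Encode $x$ as $e^{-ix\sigma_z/2}|+\rangle$, so that $F=\operatorname{diag}(\frac14,\frac12,\frac14)$ on $\Omega=\{-1,0,1\}$. Let $y=f_q(x)=\cos x$ and $p_{\pm1}=\lambda/32$. Then $\gamma=0$, and we may take $S_1^2=2$ and $S_2^2=8/\lambda$. The printed bound is $\mathcal O(m^{-1/4})$.

Let $N$ count the nonzero sampled frequencies. For every $D$, Markov's inequality gives $N/D\le\lambda/4$ with probability at least $3/4$. Since $\lambda\|\hat w\|^2\le1$, the coefficient of $\cos x$ in $\hat f$ is then at most $\|\hat w\|\sqrt{N/D}\le1/2$. The risk gap is therefore at least $1/8$.

*Example 2: the $\gamma$ term is needed.* Let $D\ge8$ and $\eta=D^{-1/2}=\sin^2(\theta/2)$. Encode $x$ as $e^{-3ix\sigma_z/2}e^{-i\theta\sigma_x/2}e^{-ix\sigma_z/2}|+\rangle$, so that $\Omega=\{-4,\dots,4\}$. The Bloch vector satisfies
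$$r_1+ir_2=(1-\eta)e^{4ix}+\eta e^{2ix},\qquad r_3=\sin\theta\sin x .$$
The kernel is $(1+r(x)\cdot r(x'))/2$. Its RKHS is spanned by the $L^2$-orthogonal functions $1,r_1,r_2,r_3$, and $q_{\pm2}=\eta^2/4$.

Set $p_{\pm2}=\eta^2/2$ and give the other seven frequencies equal mass, which is at least $1/8$ each. Then $1\ge\|T\|\ge p_0\ge1/8$. Also $\operatorname{Tr}(P^{-1}F)\le9$, so we may take $S_2=3$.

Let $y=\cos4x+\cos2x$ and $\mu=(1-\eta)^2+\eta^2\ge1/2$. Projection gives $f_q=r_1/\mu$ and $R(f_q)=1-1/(2\mu)$, and we may take $S_1=2\sqrt2$. With probability $(1-1/D)^D\ge1/4$, neither of the frequencies $\pm2$ is sampled. In that case $R(\hat f)\ge1/2$, so
$$R(\hat f)-R(f_q)\ge\frac{\eta(1-\eta)}\mu\ge\frac1{2\sqrt D}.$$
All constants in the printed theorem stay bounded here. It allows $D$ of order $\sqrt m\log m$ and predicts a gap $\mathcal O(m^{-1/2})$, even with $c_1$ squared. This is false for large $m$.

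## Appendix E: Bounds for RFF-SVM

Ref. [7] concentrates the approximation and estimation errors separately. One application of Lemma B.2, over the data and the frequencies together, is enough.

**Theorem E.1** (Prescribed search radius). *Let $f=\mathbb E_{\omega\sim p}[a_\omega\cdot z_\omega]$ with $\|a_\omega\|_\infty\le C$. Let $\hat f$ be the output of the RFF-SVM with radius $C$ and any $\lambda'\ge0$. For $t>0$, with probability at least $1-e^{-t}$,*
$$R(\hat f)-R(f)\le(3+12\sqrt t)\,C\Big(\frac1{\sqrt m}+\frac1{\sqrt D}\Big)+\frac{\lambda'C^2}D .$$

*Proof.* Put $B=\sqrt2\,C$. The feasible set $K=\{\|w\|_\infty\le C/\sqrt D\}$ lies in the ball of radius $B$ and contains $v=(a_{\omega_j}/\sqrt D)_j$. Since $\hat L(\hat w)\le\hat L(v)$,
$$R(\hat f)\le Z+\frac{\lambda'C^2}D,\qquad Z=\hat R(f_v)+\sup_{w\in K}(R-\hat R)(f_w).$$

Each $f_w$ with $w\in K$ is a sum of $D$ terms bounded by $B/D$. Thus changing one data point changes $Z$ by at most $4B/m$, and changing one frequency changes it by at most $6B/D$. Lemma B.2, the bound $\cosh u\le e^{u^2/2}$ and Markov's inequality give, with probability at least $1-e^{-t}$,
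$$Z-\mathbb EZ\le\sqrt{2t\Big(\frac{16B^2}m+\frac{36B^2}D\Big)}\le12C\sqrt t\Big(\frac1{\sqrt m}+\frac1{\sqrt D}\Big).$$

It remains to bound $\mathbb EZ$. As in Lemma B.1, $\mathbb E\|f_v-f\|_{L^2}^2\le B^2/D$, so $\mathbb E\hat R(f_v)\le R(f)+B/\sqrt D$.

Write $u_i(w)=y_if_w(x_i)$ and $\psi(u)=\max\{0,1-u\}$, and let $\varepsilon_i$ be independent uniform signs. Replace $R$ by an independent copy of $\hat R$ using Jensen's inequality, and swap the paired samples at random. This gives
$$\mathbb E\sup_{w\in K}(R-\hat R)(f_w)\le\frac2m\,\mathbb E\sup_{w\in K}\sum_i\varepsilon_i\psi(u_i(w)).$$
For any bounded function $A$ on $K$,
$$\begin{aligned}2\,\mathbb E_{\varepsilon_i}\sup_w\big[A(w)+\varepsilon_i\psi(u_i(w))\big]&\le\sup_{w,w'}\big[A(w)+A(w')+|u_i(w)-u_i(w')|\big]\\&=2\,\mathbb E_{\varepsilon_i}\sup_w\big[A(w)+\varepsilon_iu_i(w)\big].\end{aligned}$$
The inequality holds because $\psi$ is 1-Lipschitz, and the equality holds by symmetry in $w,w'$. We may therefore remove $\psi$ one index at a time. The expected supremum of $R-\hat R$ is then at most
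$$\frac{2B}m\,\mathbb E\Big\|\sum_i\varepsilon_iy_i\phi(x_i)\Big\|\le\frac{2B}{\sqrt m}.$$
Hence $\mathbb EZ\le R(f)+B/\sqrt D+2B/\sqrt m$, and $2B\le3C$ completes the proof. ∎

This is Cor. F.5 of Ref. [1] with explicit constants. If $p_\omega\ge\sqrt{q_\omega}/C_1$ and $\|f_q\|_{k_q}\le C_2$, then Lemma B.4 gives $|c_\omega|\le C_1C_2p_\omega$. The weights $a_\omega$ of Lemma B.1 then satisfy the hypothesis with $C=C_1C_2$. Identifying $\omega$ with $-\omega$, as Ref. [1] does, only changes the signs of sine features. This proves Thm. G.2 of Ref. [1] throughout the range $0\le\lambda'\le\sqrt D/C$ used there. For QNN-SVM, the same rate holds with $C=\sum_\omega|c_\omega|$.
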